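# The Spin-Glass Route: Sharp Asymptotics of ERM and the Specialization Threshold in Overparameterized ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze empirical risk minimization (ERM) with weight decay in overparameterized two-layer networks with ReLU-like activations, trained on $n\asymp d^2$ Gaussian samples. For quadratic activations, weight decay is known to act as a nuclear norm. We show that for ReLU-like activations its place is taken by a spectral penalty dual to the ground state energy of a spherical spin glass. This gives a dimension-free formula for the training loss, the test error and the learned spectrum. For quadratic targets the formula holds at every sample ratio. When the target is itself a non-quadratic network of extensive width, the formula holds if and only if an explicit inequality is satisfied. When the inequality fails, every global minimum specializes to the neurons of the target. The results on the loss and on specialization concern all global minima. The test error and the spectrum are obtained with a vanishing ridge term.

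## 1 Introduction

A two-layer network of width proportional to the input dimension $d$ has order $d^2$ parameters. What does a much wider network, trained with weight decay, learn about it from order $d^2$ samples?

Erba, Troiani, Zdeborová and Krzakala [1] answered this for the quadratic activation. The network is then linear in a $d\times d$ matrix, weight decay is the nuclear norm of that matrix, and ERM behaves like soft thresholding of the eigenvalues of a noisy copy of the target. They name the choice of activation as one of their main limitations. Indeed, a quadratic network cannot identify individual neurons of the target, and it cannot interpolate more than $O(d^2)$ generic labels however wide it is. A ReLU network can do both.

We consider data $x_i\sim\mathcal N(0,I_d)$ and $y_i=f^*(x_i)+\sqrt\Delta\,\varepsilon_i$ for $i\le n$, with standard Gaussian noise $\varepsilon_i$. The student and its loss are
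$$
f(x)=\frac1{\sqrt d}\sum_{k=1}^m a_k\,\sigma(w_k\cdot x),\qquad
\mathcal L=\frac1n\sum_{i=1}^n\big(y_i-f(x_i)\big)^2+\frac{2\lambda}d\sum_{k=1}^m|a_k| .\tag{1}
$$
We minimize over $a_k\in\mathbb R$ and unit vectors $w_k$. For the centered ReLU, homogeneity makes this equivalent to unconstrained training with weight decay $\frac\lambda d\sum_k(a_k^2+|w_k|^2)$. We fix $\alpha,\lambda,\Delta>0$ and take the limit
$$
d\to\infty,\qquad n/d^2\to\alpha,\qquad m/d\to\infty .
$$

**Our contributions.** Theorem 1 solves (1) for quadratic targets. The equations of [1] keep their form, but their scalar function $J$ is now defined through a Parisi formula. The trained ReLU network is asymptotically a quadratic polynomial on new data. Its higher Hermite components nevertheless act at leading order on the training set, and they change which polynomial is learned. Section 4 draws three conclusions.

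1. *Specialization.* For a non-quadratic target of extensive width, Theorem 2 gives a necessary and sufficient condition for global minima to learn anything beyond its quadratic part.
2. *Rank.* Unless the estimator vanishes, the learned spectrum has no atom at zero. The low-rank bias found in [1] is special to the quadratic activation.
3. *Recovery.* For quadratic targets, the strong recovery transition of [1] disappears.

**Further related work.** For **quadratic networks** with $n\asymp d^2$, there are sharp results or predictions on Bayesian learning [2], gradient flow [3], scaling laws [4] and message passing [5]. For **general activations**, Barbier et al. [6] used the replica method to predict a quadratic phase and a specialized phase for Bayes-optimal learning. Montanari and Urbani [7] studied the training dynamics of a Gaussian model of wide networks with $n\asymp d$. The convex formulation of (1) is classical [8, 9]. We know of no earlier explicit formula, even a conjectural one, for non-quadratic ERM with $n\asymp d^2$.

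Our **universality** argument follows the interpolation scheme of [10, 11], combined with the Stein kernel comparison of [12]. The sharp threshold for ellipsoid fitting was recently proved in [13, 14]. As in [13], we split off a low-rank part and take a union bound over it, but we then remove that part by an averaging argument.

From **spin-glass theory** we use the multi-species Parisi formula of Bates and Sohn [15]; see [16] for the one-species ground state. We also need a precise form of disorder chaos. Its starting point is Chatterjee's log-convexity argument [17], and it is related to the orthogonal near ground states constructed in [18].

## 2 Setting and notations

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Gaussian $L^2$ norm and scalar product, $\|\cdot\|_n$ for the empirical $L^2$ norm, and $\mathrm{tr}=\mathrm{Tr}/d$. The test error is $\|f-f^*\|^2$. Limits of random quantities are in probability, and "whp" means with probability tending to one. The constants $c,C>0$ do not depend on $d$.

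Let $\mathsf h_k$ be the orthonormal Hermite polynomials. We assume that $\sigma$ is Lipschitz and has the expansion
$$
\sigma=c_1\mathsf h_1+\mathsf h_2+\sum_{k\ge4\text{ even}}c_k\mathsf h_k,\qquad\text{and we set}\qquad \xi(q)=\sum_{k\ge4}c_k^2q^k .
$$
Then $0<\xi'(1)<\infty$. After centering and rescaling, this covers ReLU, leaky ReLU, $|u|$, softplus, GELU and SiLU. For ReLU,
$$
\sigma(u)=2\sqrt\pi\,u_+-\sqrt2,\qquad \xi'(q)=2(\arcsin q-q).
$$

For a symmetric matrix $S$, let $\phi_S(x)=\mathrm{Tr}[S(xx^\top-I)]/\sqrt{2d}$, so that $\|\phi_S\|^2=\mathrm{tr}\,S^2$. The degree-two Hermite component of a function $f$ is $\phi_{S(f)}$. For the network (1), $S(f)=\sum_ka_kw_kw_k^\top$. We consider two targets.

* **(Q) Quadratic target.** Here $f^*=\phi_{S^*}$, where $\|S^*\|_{\rm op}$ is bounded and the spectral distribution of $S^*$ converges to $\mu^*$. We set $\Delta_*=\Delta$.
* **(N) Network target.** Here $f^*=(m^*)^{-1/2}\sum_{j\le m^*}\sigma_{\rm e}(w_j^*\cdot x)$, where $\sigma_{\rm e}=\sigma-c_1\mathsf h_1$, the $w_j^*$ are independent uniform unit vectors, and $m^*/d\to\kappa^*\in(0,\infty)$. The matrix $S^*=S(f^*)$ has the rescaled Marchenko–Pastur limit $\mu^*$ of [1]. We set $\Delta_*=\Delta+\xi(1)$ and $a_*=1/\sqrt{\kappa^*}$.

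In both cases $Q^*$ is the second moment of $\mu^*$, and $g^*=f^*-\phi_{S^*}$ is the part of the target beyond degree two. Thus $\Delta+\|g^*\|^2\to\Delta_*$. The linear part omitted in (N) is discussed after Theorem 2.

## 3 Main theorem

We regard functions on $(0,1)$ as random variables, with mean $\mathsf E$ and essential supremum $\sup$. For bounded $Y$, define the Parisi functional
$$
\mathcal P_\delta(Y)=\inf_z\int_0^1\Big[z(q)+\frac{\delta^2}2\,\xi''(q)\,\mathsf E\frac1{z(q)-Y}\Big]dq .\tag{2}
$$
The infimum is over $z=\varphi\circ\xi'$, where $\varphi$ is convex, nondecreasing and Lipschitz, and $\varphi(0)>\sup Y$.

Let $X_\delta$ be the quantile function of the free convolution of $\mu^*$ with the semicircle law of radius $2\delta$. Set
$$
\mathcal K_{\delta,\theta}=\{Y:\mathcal P_\delta(Y)\le\theta,\ \mathcal P_\delta(-Y)\le\theta\},\qquad
J(\delta,\theta)=\min_{Y\in\mathcal K_{\delta,\theta}}\mathsf E(X_\delta-Y)^2 ,\tag{3}
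$$
with $J=+\infty$ if the set is empty. Finally, for $r,\rho>0$, let
$$
F(r,\rho)=-r^2+r\rho+\frac r\rho\Big[Q^*+\Delta_*-J(\delta,\theta)\Big],\qquad
\delta=\frac\rho{\sqrt{2\alpha}},\quad\theta=\frac{\lambda\rho}r,\tag{4}
$$
and let $F(0,\rho)=0$.

**Theorem 1 (Asymptotics of ERM).** *For both targets, $F$ has a unique saddle point $(\bar r,\bar\rho)$, maximal in $r$ and minimal in $\rho$, and $\bar r>0$. Let $V$ be its value and $(\bar\delta,\bar\theta)$ the corresponding parameters. Let $X=X_{\bar\delta}$, let $\bar Y$ be the unique minimizer in (3), and put*
$$
\bar e=2\alpha\bar\delta^2-\Delta .
$$
*With $W_2$ the Wasserstein distance, measure the deviation of $f$ from the predicted behavior by*
$$
\mathrm{dev}(f)=\big|\|f-f^*\|-\sqrt{\bar e}\big|+\|f-\phi_{S(f)}\|+W_2\big(\text{spectrum of }S(f),\ \text{law of }X-\bar Y\big).
$$
*For the target (Q), the following hold.*

1. *$\min\mathcal L\to V$.*
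2. *For each $\tau\in(0,1]$, whp every minimizer of $\mathcal L+\tau\|f\|^2$ satisfies $\mathrm{dev}(f)\le C\sqrt\tau$, with $C$ independent of $\tau$.*
3. *There are networks with $\mathcal L\to V$ and $\|\sum_k|a_k|w_kw_k^\top\|_{\rm op}\le d^{1/200}$. Every such sequence satisfies $\mathrm{dev}(f)\to0$.*

For a quadratic network, $\tau\|f\|^2$ is the Frobenius penalty that the proof in [1] also adds and then sends to zero. Item 3 needs no such term, but excludes large spectral outliers of the first layer.

*Sketch of the proof.* The full proof is in Appendix A. Averaging near-optimal networks over rotations of a small subspace shows that outliers do not lower the loss. Without outliers, the network outputs can be replaced by Gaussian variables, and Gordon's comparison reduces ERM to a denoising problem.

The dual of that problem projects $S^*+\delta Z$, with $Z$ a GOE matrix, onto the matrices $Y$ satisfying
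$$
\max_{|w|=1}|w^\top Yw+\delta H(w)|\le\theta .
$$
Here $H$ is the spin glass generated by the higher Hermite components of $\sigma$, and (2) is the resulting ground state energy. This gives the lower bound. For the upper bound, we place neurons on near ground states of $H$. A chaos estimate shows that they can be spread so evenly that only the degree-two component of the network survives in $L^2$. $\square$

**Relation with the nuclear norm.** Put $\epsilon=\theta/(4\alpha\lambda)$. Wherever $J$ is differentiable, the stationarity conditions of (4) read
$$
4\alpha\delta-\frac\delta\epsilon=\partial_1J,\qquad Q^*+\Delta_*+2\alpha\delta^2-\frac{\delta^2}\epsilon=(1-\theta\partial_2)J .
$$
Up to normalization, these are the equations of [1]. If we formally set $\xi=0$, then $\mathcal P_\delta(Y)=\sup Y$ and $J=\mathsf E(|X_\delta|-\theta)_+^2$. This is their function $J$ for a signed second layer.

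## 4 Main results and consequences of Theorem 1

**Specialization threshold.** For the target (N), formula (4) treats $g^*$ as extra label noise. We now determine exactly when this is correct.

Let $\mathsf s(x)=\mathsf E(x-X)^{-1}$ and $\omega=|1-a_*\mathsf s(X+i0)|^{-2}$. The function $\omega$ describes how a target neuron is distributed over the eigenvectors of $S^*+\bar\delta Z$. Define $\mathcal P_\delta(Y;h)$ by adding the external field term
$$
\frac{h^2}4\,\mathsf E\frac{\omega}{z(0)-Y}
$$
inside the infimum in (2), and set
$$
\Gamma=\max_{0\le q\le1}\Big\{\mathcal P_{\bar\delta}\big(\bar Y;a_*\xi'(q)\big)-a_*\big(q\xi'(q)-\xi(q)\big)\Big\}-\bar\theta .\tag{5}
$$

**Theorem 2 (Specialization threshold).** *Consider the target (N).*

* *(a) If $\Gamma\le0$, then items 1–3 of Theorem 1 hold, and every global minimizer $\hat f$ of $\mathcal L$ satisfies $\langle\hat f,g^*\rangle\to0$.*
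* *(b) If $\Gamma>0$, there is $c>0$ such that whp $\min\mathcal L\le V-c$, and every global minimizer satisfies*
$$
\langle\hat f,g^*\rangle\ge c,\qquad \frac1d\sum_k|a_k|\,\mathbf 1\big\{\max_j|w_k\cdot w_j^*|\ge c\big\}\ge c .
$$

The statements on the loss and on specialization also hold when the target uses $\sigma$ itself, as for a ReLU teacher with a ReLU student. Indeed, the proofs cover all $o(1)$-approximate minimizers, and two student neurons reproduce the linear part of the target at cost $O_P(d^{-1/2})$. The statements on the test error apply once the least-squares linear fit is subtracted from the labels.

Both phases occur, and the transition takes place at $n\asymp\Delta_*m^*d$.

**Corollary 1 (Location of the transition).** *Let $\kappa^*\ge1$. There are constants $c,C$ depending only on $\sigma$ with the following properties. If $\alpha\le c\kappa^*\Delta_*$, then $\Gamma\le0$ for every $\lambda$. If $\alpha\ge C\kappa^*\Delta_*$, then $\Gamma>0$ for $\lambda=\xi(1)/(4\sqrt{\kappa^*})$.*

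**Rank of the learned matrix.** Soft thresholding sends a whole interval of eigenvalues to zero. The projection (3) does not, even when the target has low rank.

**Corollary 2 (No low-rank bias).** *Either $X-\bar Y=0$, or the law of $X-\bar Y$ has no atom at zero.*

**Strong recovery.** A quadratic student recovers a noiseless quadratic target exactly at a finite $\alpha$ [1]. For the students considered here, the error stays positive as the noise and the regularization vanish.

**Corollary 3 (No strong recovery).** *For the target (Q) with $Q^*>0$, there is $c=c(\mu^*,\sigma)>0$ such that $\bar e\ge c/(1+\alpha)$ for all $\alpha,\lambda>0$ and all $0<\Delta\le c/\alpha$.*

Theorem 2 is proved in Appendix B, and the corollaries in Appendix C.

## 5 Discussion and limitations

The spectral description of [1] survives for ReLU-like networks until they specialize, with the largest eigenvalue replaced by a ground state energy.

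Several questions remain open. We do not compute the loss inside the specialized phase, and we do not prove that the set of $\alpha$ with $\Gamma>0$ is an interval. We obtain the test error with a vanishing ridge or without outliers, but not for an arbitrary minimizer at $\tau=0$. We assume Gaussian inputs, $\Delta>0$ and $m\gg d$. Finally, our results concern global minima. These involve near ground states of a spin glass, so gradient descent need not find them.

# Appendix

## A Proof of Theorem 1

Sections A.1–A.5 apply to both targets.

### A.1 Mapping to a convex model

For a signed measure $\nu$ on the unit sphere, with total variation $\|\nu\|$, set
$$
f_\nu(x)=\sqrt d\int\sigma(w\cdot x)\,d\nu,\qquad S_\nu=d\int ww^\top d\nu,\qquad\Sigma_\nu=d\int ww^\top d|\nu| .
$$
We write $f_\nu^\psi$ when $\sigma$ is replaced by $\psi$. A network corresponds to $\nu=d^{-1}\sum a_k\delta_{w_k}$, and $\mathcal L(\nu)=\|y-f_\nu\|_n^2+2\lambda\|\nu\|$ is convex in $\nu$.

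Fix $R$ with $2\lambda R>Q^*+\Delta_*+2$. Since $\mathcal L(0)\to Q^*+\Delta_*$, only measures with $\|\nu\|\le R$ matter. Define the convex set
$$
\mathcal F(L)=\{\nu:\|\nu\|\le R,\ \Sigma_\nu\preceq LI\}.
$$

Both targets have the form $d^{-1/2}\sum_ja_j^*\sigma^*(w_j^*\cdot x)$ with $O(d)$ terms, bounded $a_j^*$, an even centered $\sigma^*$, and $\|W^*\|_{\rm op}\le C$ whp. For (Q), diagonalize $S^*$. Until the end of A.3 we condition on such a target.

Let $G$ be an isonormal Gaussian process on $L^2$. For centered $\psi$ and $\nu\in\mathcal F(L)$,
$$
\|f^\psi_\nu\|^2\le RL\|\psi\|^2,\qquad
\Big\|\sum_jb_j\psi(w_j^*\cdot x)\Big\|^2\le C|b|^2\|\psi\|^2,\qquad
\mathbb E\sup_w|G(\psi(w\cdot x))|\le C\sqrt d\,\|\psi'\| .\tag{6}
$$
All three bounds rest on $\langle\mathsf h_k(w\cdot x),\mathsf h_l(w'\cdot x)\rangle=\mathbf 1_{k=l}(w\cdot w')^k$. The first uses $d\iint(w\cdot w')^kd\nu\,d\nu\le RL$ for $k\geq1$. The second uses that Hadamard powers of a correlation matrix have no larger operator norm. The third is the Sudakov–Fernique inequality, since $\|\psi(w\cdot x)-\psi(w'\cdot x)\|\le\|\psi'\|\,|w-w'|$.

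Applying the second bound to the odd function $(\sigma^*)'$ gives
$$
\mathbb E\,\nabla f^*\nabla f^{*\top}\preceq (C/d)\,I .\tag{7}
$$

**Sampling.** We use Maurey's method. Given $\|\nu\|\le R$, let $\tilde\nu=\frac Rk\sum_{i\le k}s_i\delta_{w_i}$ with i.i.d. terms. With probability $\|\nu\|/R$, the point $w_i$ is drawn from $|\nu|/\|\nu\|$ and $s_i$ is the sign of $\nu$ there. Otherwise $s_i=0$.

Then $\|\tilde\nu\|\le\|\nu\|+O_P(k^{-1/2})$. Moreover, $f_{\tilde\nu}-f_\nu$ has mean squared norm at most $Cd/k$ in any Hilbert seminorm in which single neurons are bounded. This includes $\|\cdot\|$ and, whp, $\|\cdot\|_n$. Taking $k=m$ shows that minimizers over width $m$ are $o(1)$-approximate minimizers over measures, with or without the ridge term.

If $\nu\in\mathcal F(L)$, the matrix Chernoff inequality gives $\mathbb E\|\Sigma_{\tilde\nu}\|_{\rm op}\le2L+Cd\log d/k$.

Now take $k=\lceil d\log d\rceil$ and round the $w_i$ to a fixed $d^{-4}$-net of the sphere. The resulting measures form a deterministic set of log-cardinality at most $Cn\log^2d$. Let $\mathcal M(L)$ be its intersection with $\mathcal F(L)$. For $L\geq1$, every $\nu\in\mathcal F(L)$ thus has an approximation in $\mathcal M(CL)$ with $o(1)$ errors.

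**Lemma 1.** *Let $\psi$ be $C$-Lipschitz with $|\psi|\le b$, where $b\ge1/d$. Whp, for all $\|\nu\|\le R$, each of $\|f_\nu^\psi\|$ and $\|f_\nu^\psi\|_n$ is at most $C$ times the other plus $Cb\log^2d$. The same holds for $\psi=\sigma$ with additive term $C\log^3d$.*

*Proof.* We apply the margin argument of [19] at every scale. Let $g=f_\nu^\psi/(Rb)$, so that $|g|\le\sqrt d$. Let $P$ and $P_n$ be the Gaussian and empirical measures.

For dyadic $t\in[1,\sqrt d]$, sample and round $k=\lceil Cd\log d/t^2\rceil$ neurons to get $\tilde g$. By Hoeffding's inequality, $|\tilde g(x)-g(x)|>t$ has probability at most $d^{-5}$ for each $|x|\le d$. Hence some realization satisfies $(P+P_n)(|\tilde g-g|>t)\le3d^{-5}$.

There are at most $\exp(Cn\log^2d/t^2)$ possible functions $\tilde g$. By the multiplicative Chernoff bound, whp all of them satisfy $P(|\tilde g|>2t)\le2P_n(|\tilde g|>2t)+C\log^2d/t^2$. Therefore
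$$
P(|g|>3t)\le2P_n(|g|>t)+C\log^2d/t^2 .
$$
The same holds with $P$ and $P_n$ exchanged. Multiplying by $t^2$ and summing over $t$ proves the first claim.

For $\sigma$, apply the first claim to $\sigma$ clipped at $\pm\log d$. The remainder $\psi$ is Lipschitz with $\|\psi\|\le1/d$. Gaussian concentration and a union bound over the net give $\sup_w\|\psi(w\cdot x)\|_n\le C\sqrt{d\log d/n}$ whp. So the remainder contributes at most $C\sqrt{\log d}$ in either norm. $\square$

### A.2 Outliers do not lower the loss

Let $\ell_{\rm h}(t)=\max_{|u|\le\log d}(2ut-u^2)$ be the Huber loss, and let $\mathcal L_{\rm h}\le\mathcal L$ be the corresponding objective. The function $\ell_{\rm h}$ is $2\log d$-Lipschitz. Both losses have $1$-Lipschitz square roots. Hence an $o(1)$ perturbation in $\|\cdot\|_n$ changes a bounded value of either objective by $o(1)$.

**Lemma 2.** *Let $\Pi(f)=\tau\|f\|^2+\chi(\langle f,g^*\rangle)$, where $\tau\ge0$ and $\chi\ge0$ is convex and Lipschitz with $\chi(0)\le1$. Then*
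$$
\min_{\mathcal F(\log^{31}d)}(\mathcal L_{\rm h}+\Pi)\le\min_\nu(\mathcal L+\Pi)+o_P(1).
$$

*Proof.* Let $\mathcal B=\{\nu:\|\nu\|\le R,\ \|f_\nu\|\le\log^4d\}$. By Lemma 1, there is an event $\Omega$ of probability $1-o(1)$ on which the minimizers of $\mathcal L+\Pi$ lie in $\mathcal B$, and $\|y-f_\nu\|_n\le C\log^4d$ throughout $\mathcal B$.

Put $k=\lceil d/\log^{30}d\rceil$. For $B\succeq0$, define
$$
v(B)=\min\big\{\mathcal L_{\rm h}(\nu)+\Pi(f_\nu):\ \nu\in\mathcal B,\ \Sigma_\nu\preceq(Rd/k+1)I+B\big\}.
$$
This function is convex and nonincreasing in $B$, and $0\le v(B)\le\|y\|_n^2+1$.

Since $\mathrm{Tr}\,\Sigma_\nu\le Rd$, at most $k$ eigenvalues of $\Sigma_\nu$ exceed $Rd/k$. So every $\nu\in\mathcal B$ is feasible for some $B$ in a fixed family of $\exp(Ckd\log d)$ matrices, each of rank at most $k$ and trace at most $Rd$. Such a family is obtained from a $1/d$-net for the $d\times k$ factor of $B$.

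*Concentration.* If two datasets in $\Omega$ differ in $t$ samples, Cauchy–Schwarz shows that their values of $v(B)$ differ by at most $C\sqrt{t/n}\,\log^5d$. Concentration of product measures in Hamming distance then gives, for fixed $\eta>0$,
$$
\mathbb P\big(\Omega,\ |v(B)-\mathrm{median}\,v(B)|>\eta\big)\le C\exp(-c\eta^4n/\log^{20}d).
$$
This beats the cardinality $\exp(Cd^2/\log^{29}d)$ of the family. Since $\|y\|_n^2$ is bounded in $L^2$, medians and means differ by $o(1)$ uniformly in $B$. Hence
$$
\min(\mathcal L+\Pi)\ge\min_B\mathbb Ev(B)-o_P(1),
$$
where $B$ runs over the family.

*Averaging.* Fix such a $B$ and a $k$-dimensional subspace $U$ containing its range. Let $O$ be orthogonal and equal to the identity on $U^\perp$. Then $v(OBO^\top)$ has the law of $v(B)$ for the target $f^*\circ O$.

By (7) and the Poincaré inequality on $U$, we have $\|f^*\circ O-f^*\|\le C\sqrt{k/d}\le C\log^{-15}d$. The same bound follows for $g^*$ by projection. Thus $\mathbb Ev(OBO^\top)=\mathbb Ev(B)+o(1)$, uniformly in $O$ and $B$.

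The Haar average of $OBO^\top$ is $(\mathrm{Tr}B/k)P_U\preceq(Rd/k)I$. By convexity and monotonicity,
$$
\mathbb Ev\big((Rd/k)I\big)\le\mathbb Ev(B)+o(1).
$$
Finally, $v((Rd/k)I)$ concentrates as above, and its feasible set lies in $\mathcal F(\log^{31}d)$. $\square$

### A.3 Data universality

Let $G_1,\dots,G_n$ be independent copies of $G$. Let $\ell$ be the square loss or $\ell_{\rm h}$.

**Lemma 3.** *Put $\epsilon=1/40$. Let $\mathcal G$ be a deterministic family of centered $C^2$ functions such that $\log|\mathcal G|\le nd^\epsilon$ and, everywhere, $|\nabla g|\le d^\epsilon$ and $\|\nabla^2g\|_{\rm op}\le d^{\epsilon-1/2}$. For deterministic $\Pi$, let*
$$
\Phi=\min_{g\in\mathcal G}\Big\{\frac1n\sum_i\ell\big(g(x_i)+\sqrt\Delta\,\varepsilon_i\big)+\Pi(g)\Big\}.
$$
*Define $\Phi^G$ in the same way with $G_i(g)$ in place of $g(x_i)$. Then $\mathbb E\chi(\Phi)-\mathbb E\chi(\Phi^G)\to0$ for every bounded smooth $\chi$ with bounded derivatives.*

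*Proof.* Set $A_{ig}=\sqrt t\,g(x_i)+\sqrt{1-t}\,G_i(g)+\sqrt\Delta\,\varepsilon_i$ and $\beta=d^{2\epsilon}$. Replace the minimum by
$$
\Phi_t=-\frac1{\beta n}\log\sum_g\exp\Big(-\beta\sum_i\ell(A_{ig})-\beta n\Pi(g)\Big).
$$
The error is at most $d^{-\epsilon}$. Write $[\cdot]$ for the Gibbs average over independent replicas $g,g'$, and $[\cdot]_i$ for that average with sample $i$ removed. Define
$$
K_{gg'}(x)=\int_0^1\nabla g'(x)\cdot\mathbb E_{x'}\nabla g\big(sx+\sqrt{1-s^2}\,x'\big)\,ds-\langle g,g'\rangle ,
$$
where $x'$ is standard Gaussian. The Gaussian covariance identity shows that $\mathbb EK_{gg'}=0$. Together with integration by parts in the $G_i$, it also gives
$$
\frac d{dt}\mathbb E\chi(\Phi_t)=\frac12\sum_{i,g,g'}\mathbb E\Big(\frac{\partial^2\chi(\Phi_t)}{\partial A_{ig}\partial A_{ig'}}\,K_{gg'}(x_i)\Big).
$$
We have $0\le\ell''\le2$ and $\ell'^2\le4\ell$. By Cauchy–Schwarz, the derivative is therefore bounded in absolute value by
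$$
C\beta\,\big(1+\mathbb E[\ell(A_{1g})^2]\big)^{1/2}\,\big(\mathbb E[K_{gg'}(x_1)^2+K_{gg}(x_1)^2]\big)^{1/2}.\tag{8}
$$

The weights of $[\cdot]_1$ are independent of sample $1$, and each $A_{1g}$ is $Cd^\epsilon$-subgaussian. Tilting by $e^{-\beta\ell}$ decreases the average of $\ell^2$, so $\mathbb E[\ell^2]\le\mathbb E[\ell^2]_1\le Cd^{4\epsilon}$.

Also $[\ell]_1\le d^{3\epsilon}$ outside an event of probability $2e^{-cd^\epsilon}$. When this bound holds, Jensen's inequality shows that the one-replica density of $[\cdot]$ with respect to $[\cdot]_1$ is at most $\exp(d^{5\epsilon})$.

Each $K_{gg'}$ is bounded by $2d^{2\epsilon}$ and is $2d^{2\epsilon-1/2}$-Lipschitz. Hence
$$
\mathbb P(|K_{gg'}|>d^{-1/4})\le2\exp(-d^{1/2-4\epsilon}/8).
$$
Since $5\epsilon<1/2-4\epsilon$, the last factor in (8) is $O(d^{-1/4})$. Thus (8) is $O(d^{4\epsilon-1/4})=o(1)$. $\square$

Define
$$
\mathsf N(\nu)=\frac{\sqrt2}dG(f_\nu),\qquad\rho(\nu)^2=\Delta+\|f_\nu-f^*\|^2,\qquad
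\Psi(\nu)=\Big(\rho(\nu)-\frac{\mathsf N(\nu)}{\sqrt{2\alpha}}\Big)_+^2+2\lambda\|\nu\| .
$$
By (6) and concentration, whp $|\mathsf N(\nu)|\le C\|\nu\|$ for all $\nu$. In particular, $\|\nu\|$ and $\|f_\nu\|$ are bounded on sublevel sets of $\Psi$.

**Proposition 4.** *Let $1\le L\le d^{1/200}$ and $v\in\mathbb R$.*

* *(a) Let $\Pi:L^2\to[0,C]$ be $C$-Lipschitz and deterministic given the target. If $\min_{\|\nu\|\le R}(\Psi+\Pi)\ge v-o_P(1)$, then $\min_{\mathcal F(L)}(\mathcal L_{\rm h}+\Pi)\ge v-o_P(1)$.*
* *(b) If $\min_{\mathcal F(L)}\Psi\le v+o_P(1)$, then $\min_{\mathcal F(CL)}\mathcal L\le v+o_P(1)$.*

*Proof. Smoothing.* Mollify $\sigma$ at scale $s=d^{-1/100}$ and recenter it. The result has second derivative at most $C/s$. The error $\psi$ satisfies $|\psi|\le Cs$ and $\|\psi'\|\to0$.

Uniformly on $\mathcal F(CL)$, we have $\|f_\nu^\psi\|\to0$ by (6), and $\|f_\nu^\psi\|_n\to0$ by Lemma 1. Chevet's inequality and (6) also give $n^{-1}\sum_iG_i(f_\nu^\psi)^2\to0$ uniformly. Likewise, approximate $\sigma^*$ in $L^2$ by centered functions whose first two derivatives are bounded by $\log d$. By (6), this changes $f^*$ by $o_P(1)$ in all three norms.

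After these replacements, $f^*-f_\nu$ has gradient $O(\sqrt L+\log d)$ and Hessian $O(L/(s\sqrt d))$. So Lemma 3 applies. For minima over $\mathcal M(CL)$, we may therefore replace the residuals by $G_i(f^*-f_\nu)+\sqrt\Delta\,\varepsilon_i$.

*Comparison.* The vector of these residuals is $A\mathbf v$, where $A$ is a standard Gaussian matrix and $\mathbf v=(\sqrt\Delta,f^*-f_\nu)$ has norm $\rho(\nu)$. We use the Gaussian min-max theorem [20, Theorem 3]. For compact index sets, a continuous function $\vartheta$, and independent standard Gaussian vectors $\mathbf g,\mathbf h$, let
$$
\Phi_1=\min_{\mathbf v}\max_u\{u^\top A\mathbf v+\vartheta(\mathbf v,u)\},\qquad
\Phi_2=\min_{\mathbf v}\max_u\{|\mathbf v|\,\mathbf h\cdot u+|u|\,\mathbf g\cdot\mathbf v+\vartheta(\mathbf v,u)\}.
$$
The theorem states that $\mathbb P(\Phi_1<t)\le2\mathbb P(\Phi_2\le t)$. If the sets are convex and $\vartheta$ is convex-concave, then also $\mathbb P(\Phi_1>t)\le2\mathbb P(\Phi_2\ge t)$.

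In our case the empirical loss is replaced by
$$
\max_u\frac1n\Big(2\rho(\nu)\,\mathbf h\cdot u+2|u|\,\mathbf g\cdot\mathbf v-|u|^2\Big),\qquad\text{where}\quad
\frac{\mathbf g\cdot\mathbf v}{\sqrt n}=-\frac{\mathsf N(\nu)}{\sqrt{2\alpha}}+o_P(1)\tag{9}
$$
uniformly in $\nu$.

For (a), first pass from $\mathcal F(L)$ to $\mathcal M(CL)$ by sampling. The Huber loss restricts $u$ to $|u_i|\le\log d$. For any constant $C'$, the choices $u=r\mathbf h$ with $0\le r\le C'$ are feasible whp. They show that (9) is at least the minimum of $C'^2$ and the first term of $\Psi$, up to $o_P(1)$. This proves (a).

For (b), restrict $u$ to a large ball that contains the maximizers whp. Then (9) is at most the first term of $\Psi$ plus $o_P(1)$ on sublevel sets of $\Psi$. Sampling changes $\mathsf N$ by $O_P(k^{-1/2})$, and rounding changes it by $o_P(1)$ by Dudley's bound. So $\mathcal M(CL)$ contains a point with $\Psi\le v+o_P(1)$.

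Apply the convex case of the theorem on the convex hull of $\mathcal M(CL)$, assigning to each $\mathbf v$ its smallest penalty. This gives a point of the hull whose Gaussian objective is at most $v+o_P(1)$. Sample it once more, in the seminorm $(n^{-1}\sum_iG_i(f)^2)^{1/2}$, in which all neurons of the net are bounded whp. The result lies in $\mathcal M(C^2L)$, and Lemma 3 finishes the proof. $\square$

### A.4 The spin glass

Splitting $f_\nu$ by Hermite degree gives
$$
\mathsf N(\nu)=\mathrm{tr}(ZS_\nu)+\int H\,d\nu+O_P(d^{-1/2})\|f_\nu\|.\tag{10}
$$
Here $Z$ is a GOE matrix with limiting spectrum $[-2,2]$, and $H$ is an independent even Gaussian field with
$$
\mathbb EH(w)H(w')=\tfrac2d\,\xi(w\cdot w').
$$
The error term comes from the $d$-dimensional space of linear functions and is uniform in $\nu$.

Partition $(0,1)$ into finitely many intervals $I_s$ of lengths $\gamma_s$. Let $P_s$ be orthogonal projections, independent of $H$, that have ranks $\gamma_sd+O(1)$ and sum to $I$. We call their ranges *blocks*. A step function $Y$ defines the matrix $Y_d=\sum_sY_sP_s$. A *profile* is a positive step function $p$ with $\mathsf Ep=1$. On the product of spheres
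$$
T_p=\Big\{w:|P_sw|^2=\int_{I_s}p\ \text{ for all }s\Big\},
$$
we have $w^\top Y_dw=\mathsf E[Yp]$. In this section, $\omega$ is any bounded nonnegative function of mean one, $\omega_s$ is its average on $I_s$, and $T_\omega$ is defined in the same way.

**Lemma 5 (Ground state energy).** *Let $u\in T_\omega$, $h\ge0$ and $\delta>0$. Then $\max_{T_p}(\delta H+hu\cdot w)$ converges in $L^1$ to a constant $\mathcal E(p,h)$, which is the zero-temperature limit of the limiting free energy. For step functions $Y$,*
$$
\max_{|w|=1}\big(w^\top Y_dw+\delta H(w)+hu\cdot w\big)\ \longrightarrow\ \sup_p\{\mathsf E[Yp]+\mathcal E(p,h)\}=\mathcal P_\delta(Y;h).\tag{11}
$$
*Moreover, $\mathcal E(p,0)\ge\delta\,\mathsf E\sqrt p\,\int_0^1\sqrt{2\xi''}$.*

*Proof.* First let $\xi$ be a polynomial. Then $H$ is $C$-Lipschitz with probability $1-e^{-cd}$. So the free energy approximates the maximum as $\beta\to\infty$, uniformly in large $d$. For the same reason, the maximum over the sphere reduces to finitely many profiles, up to an arbitrarily small error.

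We use [15, Theorem 1.3 and Remark 1.4] in the following special case. Consider a multi-species spherical model with proportions $\gamma_s$, fields $h_s$, and covariance $d\,\Xi(\sum_s\gamma_sp_sR_s)$ in terms of the species overlaps $R_s$. Assume that $\Xi$ is a polynomial with nonnegative coefficients and $\Xi'(0)=0$. After the reparametrization $q=\sum_s\gamma_sp_sR_s$, their formula says that $d^{-1}\log$ of the partition function converges to
$$
\inf_{\zeta,b}\ \sum_s\frac{\gamma_s}2\Big[b_s-1-\log b_s+\frac{h_s^2}{b_s-p_sk(0)}+\int_0^1\frac{p_s\Xi''(q)\,dq}{b_s-p_sk(q)}\Big]-\frac12\int_0^1q\,\Xi''\zeta\,dq .
$$
Here $\zeta$ is a distribution function on $[0,1]$, $k(q)=\int_q^1\zeta\,\Xi''$, and $b_s>p_sk(0)$.

For the Hamiltonian $\beta d(\delta H+hu\cdot w)$, we have $\Xi=2\beta^2\delta^2\xi$ and $h_s^2=\beta^2h^2p_s\omega_s$. Substitute
$$
z_s=\frac{b_s-p_sk(0)}{2\beta p_s},\qquad g(q)=\frac{k(0)-k(q)}{2\beta}.
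$$
Then $z$ is an arbitrary positive step function. Also $g=\varphi\circ\xi'$, where $\varphi$ is convex, $\varphi(0)=0$, and $0\le\varphi'\le\beta\delta^2$. The functional divided by $\beta$ equals $\mathcal Q_p(z,g)-\mathsf E(1+\log b)/(2\beta)$, where
$$
\mathcal Q_p(z,g)=\mathsf E[pz]+\int_0^1g+\frac{\delta^2}2\,\mathsf E\int_0^1\frac{\xi''}{z+g}+\frac{h^2}4\,\mathsf E\frac\omega z .
$$
For fixed $(z,g)$, the logarithmic term vanishes as $\beta\to\infty$. In general $b_s\le C\beta(\mathcal Q_p+\beta)$, so that term cannot lower the limiting infimum either. Hence $\mathcal E(p,h)=\inf\mathcal Q_p$, with no bound on the slope of $\varphi$. The lower bound on $\mathcal E(p,0)$ follows from the AM–GM inequality.

The functional $\mathcal Q_p$ is affine in $p$ and convex in $(z,g)$. Concavity lets us take the supremum over the closed simplex of profiles, and the minimax theorem then exchanges $\sup_p$ and $\inf_{z,g}$. The term $\mathsf E[p(Y+z)]$ becomes $z_0=\max_s(Y_s+z_s)$. For given $z_0$, the best choice is $z_s=z_0-Y_s$. This gives (11).

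For general $\xi$, truncate its series to $\xi_K$ and put $\eta=\xi'(1)-\xi_K'(1)$. By (6), this changes all energies by $O(\sqrt\eta)$ in $L^1$. The integral in (2) equals
$$
\int_0^1\varphi(\xi'(q))\,dq+\frac{\delta^2}2\int_0^{\xi'(1)}\mathsf E\frac{dt}{\varphi(t)-Y},
$$
so truncation can only decrease $\mathcal P_\delta(Y;h)$. Conversely, replacing $\varphi(t)$ by $\varphi((t-\eta)_+)+\sqrt\eta$ shows that it decreases by at most $C\sqrt\eta$. Now let $K\to\infty$. $\square$

The next lemma says that near ground states can be spread as evenly as uniform points. It uses that $\xi(q)=O(q^4)$.

**Lemma 6 (Isotropic near ground states).** *Let $u$ be uniform on $T_\omega$ and independent of $H$. There is a random point $\hat w\in T_p$, depending on $(H,u)$ and on independent randomness, such that $\delta H(\hat w)+hu\cdot\hat w\to\mathcal E(p,h)$ in $L^1$. Its conditional law $\nu_H$ given $H$ is even and satisfies*
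$$
\|\Sigma_{\nu_H}-p_d\|_F\le\log d\ \text{ whp},\qquad d\iint(w\cdot w')^4\,d\nu_H\,d\nu_H\to0 .
$$
*In particular, $\|f_{\nu_H}-\phi_{p_d}\|\to0$.*

*Proof.* Fix $\beta>0$ and $t<1$. Let $H_t=\sqrt tH+\sqrt{1-t}H'$, where $H'$ is an independent copy of $H$. Draw $\hat w$ from the Gibbs measure on $T_p$ with density proportional to $\exp(\beta d(\delta H_t+hu\cdot w))$. Put
$$
U_k(t)=\mathbb E\iint(w\cdot w')^{2k}\,d\nu_H\,d\nu_H .
$$
These moments have three properties.

*(i) $U_k(0)\le(Ck/d)^k$.* At $t=0$, invariance under rotations of the blocks makes $w$ and $w'$ independent and uniform on $T_p$.

*(ii) $U_k$ is nondecreasing, and $U_k(t^{3/4})\le U_k(t)^{3/4}$.* Expand $\mathbb E(\hat w^{\otimes2k}\mid H_t)$ in Wiener chaos. This gives $U_k(t)=\sum_ja_jt^j$ with $a_j\ge0$ and $\sum_ja_j\le1$. Now apply Hölder's inequality.

*(iii) $U_k'\le Bd\,U_{k+2}$, where $B=8\beta^2\delta^2\xi(1)$.* The quantity $U_k$ is an average over two Gibbs measures whose disorders have correlation $t$. Take independent samples $w,\tilde w$ from the first and $w',\tilde w'$ from the second. Gaussian integration by parts gives
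$$
U_k'=2\beta^2\delta^2d\ \mathbb E\,(w\cdot w')^{2k}\big[\xi(w\cdot w')-\xi(w\cdot\tilde w')-\xi(\tilde w\cdot w')+\xi(\tilde w\cdot\tilde w')\big].
$$
All four overlaps have the same law, and $0\le\xi(q)\le\xi(1)q^4$. Hölder's inequality gives (iii).

We claim that, for every $t<1$,
$$
U_k(t)=O(d^{-k})\quad\text{for all }k.\tag{12}
$$
Since $U_{k+2}\le U_{k+1}\le1$, iterating (iii) gives $U_k(t)\le\sum_j(Bdt)^jU_{k+j}(0)/j!$. By (i), this proves (12) at some $t_0>0$ that does not depend on $k$.

Suppose now that (12) holds at some $t_0$, and let $t=t_0^{3/4}$. By (ii), $U_k(t)=O(d^{-3k/4})$ for all $k$. Iterating (iii) $2k$ times and using monotonicity gives
$$
U_k(t)\le\sum_{j<2k}(Bd)^jU_{k+2j}(0)+(Bd)^{2k}U_{5k}(t)=O(d^{-k})+O(d^{-7k/4}).
$$
So (12) holds at $t_0^{3/4}$. Finitely many such steps reach any $t<1$.

It follows that
$$
\mathbb E\|\Sigma_{\nu_H}-\mathbb E\Sigma_{\nu_H}\|_F^2=d^2\big(U_1(t)-U_1(0)\big)\le Bd^3U_3(t)=O(1),\qquad d\,U_2(t)=O(1/d).
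$$
Also $\|\mathbb E\Sigma_{\nu_H}-p_d\|_{\rm op}=O(1/d)$. The measure $\nu_H$ is even because $H$ is even and $u$ is symmetric.

The mean Gibbs energy is at least the free energy, and $\mathbb E\sup|H-H_t|\le C\sqrt{1-t}$. The energy never exceeds the maximum. Letting $\beta\to\infty$ and $t\to1$ slowly enough with $d$ therefore gives the $L^1$ convergence, together with the two displayed bounds. The last assertion follows from
$$
\|f_{\nu_H}-\phi_{p_d}\|^2=\mathrm{tr}(\Sigma_{\nu_H}-p_d)^2+d\iint\xi(w\cdot w')\,d\nu_H\,d\nu_H .\qquad\square
$$

### A.5 Solution of the Gaussian model

**Properties of the functional.** The functional $\mathcal P_\delta$ is convex and monotone, and it depends only on the law of $Y$. It commutes with adding constants, so it is $1$-Lipschitz in the supremum norm, as is $\mathcal P_\delta(\cdot\,;h)$. With $E_0=\mathcal P_1(0)>0$, we have $\mathcal P_\delta(0)=\delta E_0$ and
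$$
\sup Y\le\mathcal P_\delta(Y)\le\sup Y+\delta E_0 .\tag{13}
$$

It is also lower semicontinuous in $L^2$. Indeed, if $Y_j\to Y$, then $\sup Y\le\sup Y_j+\eta$ eventually. Shifting $z$ up by $2\eta$ then gives $\mathcal P_\delta(Y)\le\mathcal P_\delta(Y_j)+2\eta+C\eta^{-2}\mathsf E|Y-Y_j|$.

So $\mathcal K_{\delta,\theta}$ is closed, convex and symmetric, and it is nonempty exactly when $\theta\ge\delta E_0$. In that case the minimizer $Y$ in (3) is unique and bounded. It is nondecreasing, because its increasing rearrangement is feasible and no farther from $X_\delta$. Hence it is a uniform limit of step functions.

Let $M=S^*+\delta Z$. Its ordered eigenvalues converge to $X_\delta$ in $L^2(0,1)$. From now on, the blocks are spanned by consecutive eigenvectors of $M$. We let $Y_d$ have eigenvalue $Y((i-\frac12)/d)$ on the $i$-th eigenvector, and we put $\bar f=\phi_{M-Y_d}$. Define the denoising objective
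$$
D(\nu)=\|f_\nu-\phi_{S^*}\|^2-2\delta\,\mathsf N(\nu)+2\theta\|\nu\| .
$$

**Lemma 7.** *Write $J=J(\delta,\theta)$.*

* *(a) If $J<\infty$, then, uniformly over $\|\nu\|+\|f_\nu\|\le C$,*
$$
D(\nu)=Q^*-J+\|f_\nu-\bar f\|^2+2\Big[\theta\|\nu\|-\int(w^\top Y_dw+\delta H)\,d\nu\Big]+o_P(1),\tag{14}
$$
*and the bracket is at least $-o_P(1)$.*
* *(b) For every $J'<J$, there is a random $\nu$ such that whp $\|\nu\|+\|f_\nu\|\le C$, $\|\Sigma_\nu\|_{\rm op}\le C\log d$, and $D(\nu)\le Q^*-J'$.*

*Proof.* For (a), insert (10), complete the square, and use $\mathrm{tr}(M-Y_d)^2\to J$. The bound on the bracket is (11), applied to $(Y,H)$ and to $(-Y,-H)$ after approximating $Y$ by step functions.

For (b), we may assume $J'\ge0$, since otherwise $\nu=0$ works. Choose a partition so fine that the blockwise average $X'$ of $X_\delta$ has squared distance greater than $J'$ from $\mathcal K_{\delta,\theta}$. By (11), a step function $Y'$ belongs to $\mathcal K_{\delta,\theta}$ exactly when
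$$
\pm\mathsf E[Y'p]\le\theta-\mathcal E(p,0)\quad\text{for all profiles }p.
$$
By compactness of the closed ball of radius $\sqrt{J'}$ around $X'$, finitely many of these constraints already exclude that ball. Denote their signs and profiles by $(s_i,p_i)$. Duality for quadratic programs gives numbers $t_i\ge0$ such that $S=\sum_it_is_ip_i$ satisfies
$$
2\mathsf E[X_\delta S]-\mathsf ES^2-2\sum_it_i\big(\theta-\mathcal E(p_i,0)\big)>J' .\tag{15}
$$
Let $\nu_i$ be the measure of Lemma 6 for the field $s_iH$, the profile $p_i$ and $h=0$. Set $\nu=\sum_it_is_i\nu_i$. Then
$$
\|f_\nu-\phi_{S_d}\|\to0,\qquad\delta\int H\,d\nu\to\sum_it_i\mathcal E(p_i,0),\qquad\|\nu\|\le\sum_it_i.
$$
So $Q^*-D(\nu)$ is at least the left side of (15), up to $o_P(1)$. $\square$

**The saddle point.** Let $\rho_0(\nu)^2=\Delta_*+\|f_\nu-\phi_{S^*}\|^2$. Then
$$
\rho(\nu)^2=\rho_0(\nu)^2-2\langle f_\nu,g^*\rangle+o_P(1).\tag{16}
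$$
Put $r_0(\nu)=(\rho_0(\nu)-\mathsf N(\nu)/\sqrt{2\alpha})_+$ and $\Psi_0(\nu)=r_0(\nu)^2+2\lambda\|\nu\|$. For the target (Q), $\Psi_0=\Psi$. With $(\delta,\theta)$ as in (4), define
$$
\Lambda(\nu;r,\rho)=-r^2+r\rho+\frac r\rho\rho_0(\nu)^2-\frac{2r\,\mathsf N(\nu)}{\sqrt{2\alpha}}+2\lambda\|\nu\|=-r^2+r\rho+\frac r\rho\big[\Delta_*+D(\nu)\big].
$$
Completing squares gives, for all $r\ge0$ and $\rho>0$,
$$
\Lambda(\nu;r,\rho)+(r_0(\nu)-r)^2-\frac r\rho(\rho_0(\nu)-\rho)^2\ \le\ \Psi_0(\nu)\ \le\ \max_{r'\ge0}\Lambda(\nu;r',\rho).\tag{17}
$$

By Lemma 7, $F$ is the limit of the minimum of $\Lambda$ over $\|\nu\|+\|f_\nu\|\le C$, as $d\to\infty$ and then $C\to\infty$. The function $\Lambda+r^2$ is affine in $r$, with bounded slope for fixed $C$. The function $\Lambda-r\Delta_*/\rho$ is jointly convex in $(\nu,\rho)$. Hence $F$ is strictly concave and upper semicontinuous in $r$, and it is strictly convex in $\rho$ for $r>0$. It is finite exactly when $r\le r_{\max}=\lambda\sqrt{2\alpha}/E_0$.

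Next, $\max_rF(r,\rho)\to\infty$ at both ends of $(0,\infty)$. As $\rho\to0$, use $J\le Q^*+\delta^2$, which follows from $0\in\mathcal K_{\delta,\theta}$. As $\rho\to\infty$, fix $r$ with $\theta/\delta\ge3+E_0$; then $J=0$ by (13).

Sion's minimax theorem now gives a saddle point. We have $F(r,\bar\rho)>0$ for small $r>0$, since then $J=0$. So $V>0$ and $\bar r>0$. Strict concavity and strict convexity give uniqueness.

From now on, $M$, $\bar Y_d$ and $\bar f$ refer to the saddle point.

**Lemma 8.** *There is a random $\nu_0\in\mathcal F(\log^2d)$ such that*
$$
\Psi(\nu_0)\to V,\qquad r_0(\nu_0)\to\bar r,\qquad\rho(\nu_0)\to\bar\rho,\qquad\|f_{\nu_0}-\bar f\|\to0 .
$$
*Moreover, $\min\Psi_0\to V$, $\ \bar\rho^2\ge\Delta_*$, and $\mathrm{dev}(\bar f)\to0$.*

*Proof.* Apply the left inequality in (17) and Lemma 7(a), with $r=\bar r$ and $\rho$ on a fine grid. Uniformly on sublevel sets of $\Psi_0$, this gives
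$$
\Psi_0(\nu)\ge F(\bar r,\rho_0(\nu))+(r_0(\nu)-\bar r)^2-o_P(1)\ge V-o_P(1).\tag{18}
$$

Fix $\eta>0$. For every $r>0$ we have $F(r,\bar\rho)\le V$. So Lemma 7(b) supplies a measure with $\Lambda(\cdot\,;r',\bar\rho)\le V+\eta$ whp for all $r'$ in a neighborhood of $r$. The measure $0$ does this for all small and all large $r'$. Thus finitely many measures cover $[0,\infty)$.

The minimax theorem on their convex hull and the right inequality in (17) give a measure with $\Psi_0\le V+\eta$. Let $\eta\to0$ slowly to obtain $\nu_0$. Its mass is at most $R$ whp, because $V\le Q^*+\Delta_*$ by (18) at $\nu=0$.

By (18) and strict convexity, $r_0(\nu_0)\to\bar r$ and $\rho_0(\nu_0)\to\bar\rho$. Then (17) and (14) give $\|f_{\nu_0}-\bar f\|\to0$. Since $\langle\bar f,g^*\rangle=0$, equation (16) lets us replace $\rho_0$ and $\Psi_0$ by $\rho$ and $\Psi$ at $\nu_0$. In particular, $\|\bar f-f^*\|^2\to\bar\rho^2-\Delta=\bar e$. Finally, the spectrum of $M-\bar Y_d$ converges to the law of $X-\bar Y$. $\square$

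### A.6 Conclusion

For the target (Q), equations (14) and (17) give, uniformly on sublevel sets,
$$
\Psi(\nu)\ge V+\frac{\bar r}{\bar\rho}\Big[\|f_\nu-\bar f\|^2-(\rho(\nu)-\bar\rho)^2\Big]-o_P(1).\tag{19}
$$
The rest of this section uses only (19), and so it applies to (N) whenever (19) holds.

Put $\mathbf v=(\sqrt\Delta,f_\nu-f^*)$ and $\bar{\mathbf v}=(\sqrt\Delta,\bar f-f^*)$. By Lemma 8, $|\bar{\mathbf v}|\to\bar\rho$. So, up to $o_P(1)$, the bracket in (19) equals
$$
|\mathbf v||\bar{\mathbf v}|\,\Big|\frac{\mathbf v}{|\mathbf v|}-\frac{\bar{\mathbf v}}{|\bar{\mathbf v}|}\Big|^2 .
$$
Both vectors are bounded and have the same first coordinate $\sqrt\Delta>0$. Hence this quantity is at least $c\|f_\nu-\bar f\|^2$. Therefore, uniformly over all $\nu$,
$$
\Psi(\nu)\ge V+c\min\big(\|f_\nu-\bar f\|^2,1\big)-o_P(1).\tag{20}
$$

We now apply Proposition 4(a) to several penalties, truncating them at a large constant when needed.

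*Item 1.* With $\Pi=0$, Proposition 4(a) and Lemma 2 give $\min\mathcal L\ge V-o_P(1)$. Lemma 8 and Proposition 4(b) give $\nu_1\in\mathcal F(C\log^2d)$ with $\mathcal L(\nu_1)\le V+o_P(1)$. Sampling $m$ neurons from $\nu_1$ proves item 1 and the existence claim in item 3.

*Item 3.* The function $\mathrm{dev}$ is Lipschitz on $L^2$, by the Hoffman–Wielandt inequality. Take $\Pi=(\eta-\mathrm{dev})_+$. Since $\mathrm{dev}(\bar f)\to0$, (20) gives $\min(\Psi+\Pi)\ge V+c_\eta$ whp, for some $c_\eta>0$. By Proposition 4(a), any $\nu\in\mathcal F(d^{1/200})$ with $\mathcal L(\nu)\to V$ has $\Pi(f_\nu)>0$ whp. That is, $\mathrm{dev}(f_\nu)<\eta$.

*Item 2.* Write $J=J(\bar\delta,\bar\theta)$. Both $\|\bar f\|^2$ and, by item 3, $\|f_{\nu_1}\|^2$ converge to $J$. For $\Pi=\tau\|f\|^2$, (20) gives
$$
\min(\Psi+\Pi)\ge V+\tau J-C\tau^2-o_P(1).
$$
By Proposition 4(a) and Lemma 2, the same bound holds for $\min(\mathcal L+\Pi)$. So $\nu_1$ is within $C\tau^2+o_P(1)$ of that minimum. Evaluating $\mathcal L+\Pi$ at the midpoint of $\nu_1$ and an $o(1)$-approximate minimizer $\hat f$ gives $\|\hat f-f_{\nu_1}\|^2\le C\tau+o_P(1)$. This proves Theorem 1. $\square$

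## B Proof of Theorem 2

### B.1 Target neurons in the eigenbasis

Fix $K$ and a partition. We claim that
$$
|P_su|^2\to\int_{I_s}\omega\tag{21}
$$
uniformly over unit vectors $u$ in the span of at most $K$ target neurons. We also claim that $\mathsf E\omega=1$ and $\omega\le(1+a_*)^2$.

Let $W_I$ be the matrix whose columns are the neurons indexed by $I$, where $|I|\le K$. Put $a_d=\sqrt{d/m^*}$. The matrix $M_I=M-a_dW_IW_I^\top$ is independent of $W_I$, and it differs from $M$ by rank at most $K$.

For nonreal $x$, concentration on the sphere and a union bound give $W_I^\top(x-M_I)^{-1}W_I\to\mathsf s(x)\,\mathrm{Id}$, uniformly in $I$. By the Woodbury identity,
$$
W_I^\top(x-M)^{-1}W_I\to\frac{\mathsf s(x)}{1-a_*\mathsf s(x)}\,\mathrm{Id}.
$$
Also $W_I^\top W_I\to\mathrm{Id}$ uniformly. Hence the spectral measure of $u$ for $M$ converges to the probability measure $\tilde\mu$ with transform $\mathsf s/(1-a_*\mathsf s)$.

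Averaging over $u=w_j^*$ shows that $\tilde\mu$ is at most $\lim\|W^*\|_{\rm op}^2/\kappa^*=(1+a_*)^2$ times the law of $X$. That law is a free convolution with a semicircle, so it has a density. Stieltjes inversion identifies the ratio of the two densities as $\omega$. This proves the claims.

### B.2 The unspecialized phase

We have $\langle f_\nu,g^*\rangle=a_d\int\sum_j\xi(w\cdot w_j^*)\,d\nu$. By (16), passing from $\Psi_0$ to $\Psi$ therefore replaces the integrand in (14) by
$$
\mathcal H(w)=w^\top\bar Y_dw+\bar\delta H(w)+a_*\sum_j\xi(w\cdot w_j^*),
$$
up to $o(1)$. So (19) holds provided that $\max|\mathcal H|\le\bar\theta+o_P(1)$. Since $\xi\ge0$, we already know that $\max(-\mathcal H)\le\bar\theta+o_P(1)$.

For the other side, let $I=\{j:|w\cdot w_j^*|>\eta\}$. Since $\sum_j(w\cdot w_j^*)^2\le C$, we have $|I|\le C/\eta^2$. The indices outside $I$ contribute at most $C\eta^2$ to $\mathcal H(w)$.

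The neurons in $I$ are asymptotically orthonormal, and $\sum_j\xi(t_j)\le\xi((\sum_jt_j^2)^{1/2})$. So they contribute at most $a_*\xi(u\cdot w)+o(1)$, where $u$ is the normalized projection of $w$ on their span. By convexity,
$$
\xi(u\cdot w)=\max_{0\le q\le1}\big\{\xi'(q)\,u\cdot w-(q\xi'(q)-\xi(q))\big\}.
$$

Discretize $(I,u,q)$ into polynomially many choices, and approximate $\bar Y$ uniformly by a step function. Condition on $(W^*,Z)$. For each choice, (11) and (21) show that the maximum over $w$ has mean at most $\bar\theta+\Gamma$, up to an arbitrarily small error. Its deviations of fixed size have probability at most $e^{-cd}$.

A union bound gives $\max\mathcal H\le\bar\theta+\Gamma+o_P(1)$. If $\Gamma\le0$, then (19) holds, and A.6 proves items 1–3.

Finally, take $\Pi=(\eta\mp\langle f,g^*\rangle)_+$ with $0<\eta\leq 1$. Since $\Pi(\bar f)=\eta$, (20), Proposition 4(a) and Lemma 2 give $\min(\mathcal L+\Pi)\ge V+c_\eta$ whp. So every approximate minimizer of $\mathcal L$ has $|\langle\hat f,g^*\rangle|<\eta$ whp. This proves (a).

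### B.3 The specialized phase

Assume $\Gamma>0$ and put $\eta=\Gamma/5$. Let $q$ attain (5), and set $h=a_*\xi'(q)$ and $b=a_*(q\xi'(q)-\xi(q))$. By (11), there are a step function $Y'$ uniformly within $\eta$ of $\bar Y$ and a profile $p$ such that
$$
\mathsf E[Y'p]+\mathcal E(p,h)-b\ge\bar\theta+3\eta .\tag{22}
$$
We will improve $\nu_0$ by adding a neuron near each of the first $k=\lfloor\epsilon d\rfloor$ target neurons, where $\epsilon$ is small.

**Decoupling.** We first construct $u_1,\dots,u_k$ that are independent and uniform on $T_\omega$ given the blocks, and that satisfy
$$
\frac1k\sum_{j\le k}|u_j-w_j^*|^2\le C\epsilon+o_P(1).\tag{23}
$$
At step $j$, condition on the blocks and on $(w_l^*,u_l)_{l<j}$. Let $A_j$ be the span of all $P_sw_l^*$ with $l<j$. It has dimension at most $C\epsilon d$.

The joint law of $(W^*,Z)$ is rotation invariant. Hence the conditional law of $w_j^*$ is invariant under rotations of each space $P_s\mathbb R^d\cap A_j^\perp$. Draw a fresh uniform point of $T_\omega$, and rotate its component in each of these spaces to align it with that of $w_j^*$. The result $u_j$ is conditionally uniform on $T_\omega$. By (21),
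$$
|u_j-w_j^*|^2\le C|P_{A_j}u_j|^2+C|P_{A_j}w_j^*|^2+o_P(1).
$$
The first term has conditional mean $O(\epsilon)$. So does the second, up to $o(1)$ in $L^1$, because the $w_l^*$ with $l\ge j$ are conditionally exchangeable and $\sum_l|P_{A_j}w_l^*|^2\le\|W^*\|_{\rm op}^2\dim A_j$. The law of large numbers for bounded martingale differences gives (23).

**A descent direction.** Let $\hat w_j$ be the point of Lemma 6 for the field $u_j$, drawn with fresh randomness. Set
$$
\nu'=\frac1{2k}\sum_{j\le k}(\delta_{\hat w_j}+\delta_{-\hat w_j}).
$$
Given $H$ and the blocks, the $\hat w_j$ are i.i.d. with law $\nu_H$. The matrix Chernoff inequality gives $\|\Sigma_{\nu'}\|_{\rm op}=O_P(\log d)$. Moreover, whp
$$
\|f_{\nu'}\|^2\le\frac{Cd}{k^2}\sum_{j,l}(\hat w_j\cdot\hat w_l)^2\le C/\epsilon .
$$
Indeed, the off-diagonal part has conditional mean at most $C\,\mathrm{tr}\,\Sigma_{\nu_H}^2=O(1)$. Its conditional variance is at most $(Cd^2/k)\iint(w\cdot w')^4d\nu_H\,d\nu_H$, which tends to zero.

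Since $\xi\ge0$ and $a_*\xi(t)\ge ht-b$, equations (22) and (23) give, for small $\epsilon$ and whp,
$$
\int\mathcal H\,d\nu'\ge\mathsf E[Y'p]-\eta+\mathcal E(p,h)-b-C\sqrt\epsilon-o_P(1)\ge\bar\theta+\eta .
$$
By Lemma 8 and (10),
$$
\langle f_{\nu_0}-f^*,f_{\nu'}\rangle-\bar\delta\,\mathsf N(\nu')=-\int\mathcal H\,d\nu'+o_P(1).
$$
A Taylor expansion therefore gives
$$
\Psi(\nu_0+s\nu')\le V-2s\eta\,\bar r/\bar\rho+C_\epsilon s^2+o_P(1).
$$
Fix a small $s>0$. Then Proposition 4(b) yields $\min\mathcal L\le V-c$ whp.

**Every minimizer specializes.** By (16) and $\rho(\nu)\ge\sqrt\Delta$, we have $\Psi+C\langle f,g^*\rangle_+\ge\Psi_0-o_P(1)$ on $\{\Psi\le V\}$. So Lemma 8, Proposition 4(a) and Lemma 2 give
$$
\min\big(\mathcal L+C\langle f,g^*\rangle_+\big)\ge V-o_P(1).
$$
Thus every approximate minimizer of $\mathcal L$ has $\langle\hat f,g^*\rangle\ge c'$ whp. Finally, for every $t>0$,
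$$
\langle f_\nu,g^*\rangle\le CRt^2+C\,|\nu|\big\{w:\max_j|w\cdot w_j^*|\ge t\big\}.
$$
Choosing $t$ small proves the last claim of (b). $\square$

## C Proofs of the corollaries

We use one observation twice. If $z$ is within $\eta$ of the infimum in (2), then (13) gives $\int(z-\sup Y)\le\delta E_0+\eta$. Since $z$ is nondecreasing,
$$
z(q)-\sup Y\le2(\delta E_0+\eta)\qquad\text{for }q\le1/2 .\tag{24}
$$

### C.1 Proof of Corollary 1

Take such a $z=\varphi\circ\xi'$ with $\eta\le\delta$, and replace it by its best upward shift. The derivative with respect to a further shift is nonnegative, so
$$
\frac{\delta^2}2\,\mathsf E\int_0^1\frac{\xi''}{(z-Y)^2}\le1 .
$$
Let $t_0=\xi'(1/2)$ and $B=z(0)-Y$. By (24) and convexity, $\varphi(t)-\varphi(0)\le C\delta t/t_0$ on $[0,t_0]$. Hence
$$
1\ge\frac{\delta^2t_0}2\,\mathsf E\frac1{B(B+C\delta)} .
$$
Splitting according to whether $B\le\delta$ gives $\mathsf E[1/B]\le C/\delta$.

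For $\kappa^*\ge1$ we have $\omega\le4$. Letting $\eta\to0$ therefore gives
$$
\mathcal P_\delta(Y;h)\le\mathcal P_\delta(Y)+Ch^2/\delta .
$$
For $h=a_*\xi'(q)$, we have $h\le a_*\xi'(1)q$ and $a_*(q\xi'-\xi)\ge\frac34qh$. So $\Gamma\le0$ as soon as $\bar\delta\ge Ca_*$. Since $2\alpha\bar\delta^2\ge\Delta_*$, this holds for $\alpha\le c\kappa^*\Delta_*$.

For the second claim, the target itself is a student with $\|\nu\|\to\sqrt{\kappa^*}$. For the stated $\lambda$, this gives $\min\mathcal L\le\Delta+\xi(1)/2+o_P(1)$. If $\alpha\ge C\kappa^*\Delta_*$, then $r_{\max}\ge\sqrt{\Delta_*}$. Using $J\le Q^*+\delta^2$,
$$
V\ge\max_{r\le r_{\max}}\Big\{-r^2+r\bar\rho\Big(1-\frac1{2\alpha}\Big)+\frac{r\Delta_*}{\bar\rho}\Big\}\ge\Delta_*\Big(1-\frac1{2\alpha}\Big)>\Delta+\frac{\xi(1)}2 .
$$
So $\min\mathcal L$ does not converge to $V$, and Theorem 2(a) forces $\Gamma>0$. $\square$

### C.2 Proof of Corollary 2

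Suppose that $A=\{X=\bar Y\}$ has positive measure. The law of $X$ has no atoms, so $\bar Y$ is not constant on $A$. Define $Y'$ by replacing $\bar Y$ on $A$ with its mean over $A$.

By (24), the function $y\mapsto1/(z(q)-y)$ is uniformly convex on the range of $\bar Y$, for all $q\le1/2$ and all near-optimal $z$. Jensen's inequality thus gives $\mathcal P_{\bar\delta}(Y')<\mathcal P_{\bar\delta}(\bar Y)\le\bar\theta$. The same argument applies to $-Y'$.

Hence $Y''=Y'+s(X-\bar Y)$ is feasible in (3) for small $s>0$. Since $X-\bar Y$ vanishes on $A$ and $Y'-\bar Y$ vanishes off $A$, the projection inequality gives
$$
0\ge\mathsf E(X-\bar Y)(Y''-\bar Y)=s\,\mathsf E(X-\bar Y)^2 .
$$
So $X=\bar Y$. $\square$

### C.3 Proof of Corollary 3

Let $X_0$ be the quantile function of $\mu^*$, and build the blocks from the eigenvectors of $S^*$. Approximate the positive and negative parts of $X_0$ uniformly within $\eta$ by multiples $t_\pm p_\pm$ of profiles. Let $\nu_\pm$ be the measures of Lemma 6 for the fields $\pm H$, with $\delta=1$ and $h=0$. Set $\nu=t_+\nu_+-t_-\nu_-$.

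Up to $o_P(1)$, we have
$$
\|f_\nu-f^*\|\le2\eta,\qquad\|\nu\|\le\mathsf E|X_0|+2\eta,\qquad\mathrm{tr}(ZS_\nu)=0 .
$$
The last relation holds because $S_\nu$ is close to a deterministic matrix. The lower bound in Lemma 5 gives $\mathsf N(\nu)\ge c_0$ whp, where $c_0>0$ depends only on $\mu^*$ and $\sigma$ when $\eta$ is small.

Take $s=c'/\sqrt{1+\alpha}$ and $\Delta\le c/\alpha$. If $c'$, $c$ and $\eta$ are small, then
$$
\sqrt\Delta+s\sqrt{Q^*}+2\eta<(1-s)c_0/\sqrt{2\alpha}.
$$
So the first term of $\Psi((1-s)\nu)$ vanishes whp. Letting $\eta\to0$ gives $V\le2\lambda(1-s)\mathsf E|X_0|$.

On the other hand, $\|\nu_0\|\ge\mathrm{tr}|S_{\nu_0}|\ge\mathsf E|X_0|-\sqrt{\bar e}-o_P(1)$. Hence $V\ge2\lambda(\mathsf E|X_0|-\sqrt{\bar e})$. Comparing the two bounds gives $\sqrt{\bar e}\ge s\,\mathsf E|X_0|$. $\square$
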